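# Gradient Flow Can Destroy the Margin of Neural Networks with Bias Terms

Claude

*Autonomous unpublished manuscript*

## Abstract

Lyu and Li (2020) proved that a smoothed normalized margin of a homogeneous network increases once the training loss is small. They observed an increasing margin in networks with bias terms too, and asked for a proof. We show that biases can reverse this behavior. Take a ReLU network of any depth whose last hidden layer has one unit, and any dataset with $C\ge3$ classes. Every gradient flow trajectory that reaches a small loss drives the normalized margin to zero, outside a negligible set of times. For two layers and affinely independent inputs, the margin is $\Theta((\log t)^{-(C-2)/(C-1)})$, and the decision boundary approaches every training point outside two classes. Wide networks can create such a bottleneck themselves. On a Gaussian mixture, a two-layer network of arbitrary width with small random initialization reaches nearly perfect test accuracy and then falls to about $3/C$ or less, while its training accuracy stays at $100\%$. In the other direction, we prove the observation of Lyu and Li for deep networks of large width $m$ with He initialization, up to a factor $1-O(\log m/m)$.

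## 1 Introduction

Many classifiers fit a training set, and it is natural to ask why gradient methods select one that generalizes. The best understood explanation is margin maximization. For linear logistic regression, gradient descent converges to the max-margin direction (Soudry et al., 2018). For homogeneous networks, Lyu and Li (2020) showed that a smoothed normalized margin increases once the loss is below a threshold, and that limit directions satisfy the KKT conditions of a max-margin problem. The normalized margin gives a lower bound on the distance from the training set to the decision boundary. These results therefore suggest that training longer is safe.

Homogeneity excludes biases after the first layer, which standard networks have. In the experiments of Lyu and Li, the normalized margin increased with biases as well, and their Section 6 poses a proof as an open problem. Later theorems cover biases under additional assumptions on the trajectory or the data (Kunin et al., 2023; Cai et al., 2025). They leave open what can happen when one only knows that the loss has become small.

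### 1.1 Main Results

We study gradient flow on the cross-entropy loss, with the loss threshold of Lyu and Li and the normalized margin used in their experiments. We answer three questions.

First, *does the normalized margin stay bounded away from zero?* Not in general. If the last hidden layer has one unit and there are at least three classes, it collapses on every trajectory that passes the threshold (Theorem 4.1). For arbitrary widths we give a criterion for collapse in terms of the size of the output bias (Theorem 4.2).

Second, *does the classifier itself get worse?* It can get much worse. For two layers we find the exact rate of collapse (Theorem 4.3). The robustness of every training point outside two classes tends to zero, and all but three labels disappear from the predictions on new data (Corollary 4.4).

Third, *does width prevent this?* That depends on the initialization. From a small random initialization, a network of any width can learn a distribution and then forget it (Theorem 4.5). From He initialization, a sufficiently wide network of any depth has an almost monotone margin (Theorem 4.6).

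The mechanism is as follows. An output bias that matters must be as large as the logits, while the weights need only be a root of that size. The bias then dominates the norm, and the flow uses the hidden layers almost freely to shorten it. With a bottleneck, the infimum of its length is approached only as the features of different classes merge.

## 2 Related Work

**Implicit Bias in Homogeneous Networks.** Ji and Telgarsky (2020) added directional convergence to the theory of Lyu and Li. Vardi et al. (2022) and Frei et al. (2023) showed that the resulting KKT points can be far less robust than necessary, although their robustness is positive. Lyu et al. (2024) showed that late margin maximization can lower test accuracy when the favored norm does not suit the data. In our setting the margin itself vanishes.

**Implicit Bias in Non-homogeneous Networks.** Nacson et al. (2019) studied margin paths for sums of homogeneous models. An early version of Vardi et al. (2021) gave a small non-homogeneous network whose normalized margin strictly decreases, so exact monotonicity was not to be expected. Cai et al. (2025) proved near-monotonicity under a strong separability condition, which in effect requires the homogeneous part of the network to dominate.

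**Comparison with Kunin et al. (2023).** This is the closest work. Assuming convergence of the normalized parameters and a conditional separability property, they obtain a KKT point of a problem that penalizes only the fastest growing parameters. They also show that this lowers robustness in an unbalanced diagonal linear model, where the limiting robustness tends to zero as the data approach a critical geometry. The idea that the output bias dominates is theirs, and the monotonicity in Lemma 5.1 follows their argument and that of Lyu and Li. We treat a case where the limiting problem has no minimizer. To our knowledge, decay of the margin to zero in time, for a standard ReLU network on generic data, has not been shown before.

**Early Training.** Our small-initialization argument builds on neuron alignment (Maennel et al., 2018; Lyu et al., 2021) and on limit trajectories leaving the origin (Li et al., 2021). The first phase in the proof of Theorem 4.6 is a last-layer argument as in Nguyen (2021). Telgarsky (2022) combined an initial kernel-like phase with margin monotonicity for two-layer homogeneous networks.

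## 3 Preliminaries

**Basic Notations.** We write $|\cdot|$ for the Euclidean or Frobenius norm, $\sigma$ for ReLU, $e_k$ for a standard basis vector, and $\tilde x=(x,1)$. Unless stated otherwise, $O(\cdot)$, $\lesssim$ and $\asymp$ refer to large times, with constants that may depend on the data, the architecture and the trajectory.

**Networks and Margins.** The data are $(x_n,y_n)\in\mathbb R^d\times[C]$ for $n\in[N]$, where $C\ge2$ and every class occurs. A network of depth $L\ge2$ has layers $\theta_l=(W_l,b_l)$ and computes
$$h^0=x,\qquad h^l=\sigma(W_lh^{l-1}+b_l),\qquad \Phi(x)=W_Lh^{L-1}+b_L.$$
We abbreviate $V=W_L$, $c=b_L$ and $h_n=h^{L-1}(x_n)$. For $k\ne y_n$ let $q_{nk}=\Phi_{y_n}(x_n)-\Phi_k(x_n)$, and let $q_{\min}$ be the smallest of these. Put
$$\ell_n=\log\Big(1+\sum_{k\ne y_n}e^{-q_{nk}}\Big),\qquad \mathcal L=\sum_n\ell_n,\qquad F=-\log(e^{\mathcal L}-1).$$
Following Lyu and Li (2020, Appendices H and K), the normalized margin and its smoothed version are
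$$\bar\gamma=\frac{q_{\min}}{|\theta_1|\prod_{l\ge2}|W_l|},\qquad \tilde\gamma=\frac{F}{|\theta_1|\prod_{l\ge2}|W_l|}.$$
Two examples with different labels give
$$2q_{\min}\le\sqrt2\,|V|\,|h_n-h_{n'}|\lesssim\textstyle\prod_l|W_l|.\tag{1}$$
The *robustness* of $x_n$ is its distance to the set of inputs not classified as $y_n$.

**Gradient Flow.** A trajectory is a locally absolutely continuous curve with $d\theta/dt\in-\partial^\circ\mathcal L(\theta)$, where $\partial^\circ$ is the Clarke subdifferential. Statements about derivatives hold almost everywhere. We use the chain rule inclusion (Clarke, 1990, Theorem 2.3.9) and the identity $d\mathcal L/dt=-|d\theta/dt|^2$, which holds for locally Lipschitz definable losses such as ours (Davis et al., 2020).

Set $d\tau=dt/(1+e^F)$ and let a dot denote $d/d\tau$. These two facts give
$$\dot\theta=g=\sum_{n,k}p_{nk}g_{nk},\qquad g_{nk}\in\partial^\circ q_{nk},\qquad \dot F=|g|^2,\tag{2}$$
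where $p_{nk}=(1+e^F)e^{-q_{nk}-\ell_n}$. The total weight is
$$P=\sum p_{nk}=\frac{\sum_n(1-e^{-\ell_n})}{1-e^{-\mathcal L}},\qquad\text{so}\qquad 1\le P\le\min\{N,1+\mathcal L\}.$$
Let $\nu=\sum p_{nk}q_{nk}$. When $F>0$,
$$p_{nk}\le2e^{F-q_{nk}},\qquad F\le q_{\min}\le\nu\le F+O(1).\tag{3}$$
Here $F\le q_{\min}$ follows from $\mathcal L\ge\log(1+e^{-q_{\min}})$. The last bound follows from $\nu=PF+\sum p_{nk}(q_{nk}-F)$ and $\mathcal L\le e^{-F}$.

**Scaling Identities.** Subscripts such as $g_l$ and $g_V$ denote blocks of $g$. An Euler identity for the gradient of $q_{nk}$ extends to Clarke subgradients by limits and convex combinations. Scaling the last layer, and moving a scalar between adjacent layers, give
$$\langle\theta_L,g_L\rangle=\nu,\qquad \langle\theta_l,g_l\rangle=\langle W_{l+1},g_{W_{l+1}}\rangle.\tag{4}$$
In particular, $|\theta_l|^2-|W_{l+1}|^2$ is conserved (Du et al., 2018).

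For a direction $\xi$ in parameter space, we write $\delta q_{nk}=\langle g_{nk},\xi\rangle$. We describe $\xi$ by its components $\delta V$, $\delta c$, and so on. Components not mentioned are zero.

## 4 Gradient Flow on Networks with Bias Terms

### 4.1 Assumptions

Each result says which of the following it uses.

- **(A1).** (Separability). $\mathcal L(\theta(t_0))<\log2$ at some time $t_0$. Equivalently, $F(t_0)>0$.
- **(A2).** (Bottleneck). $C\ge3$, and the last hidden layer has one unit.
- **(A3).** (Independent inputs). The vectors $\tilde x_n$ are linearly independent, and layers $2,\dots,L-1$ have no bias.

(A1) is the assumption of Lyu and Li. The first part of (A3) holds almost surely for i.i.d. inputs with a density when $d\ge N-1$, and the second part is vacuous for $L=2$. Without (A3), every layer has a trained bias.

### 4.2 Main Theorem: Collapse of the Normalized Margin

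Under (A1), $F$ increases and $F\sim\log t$ (Lemma 5.1). We say that the margin *collapses* if
$$\int_{t_0}^\infty\mathbf 1\{\bar\gamma(t)\ge\epsilon\}\;d\log F(t)<\infty\qquad\text{for every }\epsilon>0.$$
The total mass of $d\log F$ is infinite, so collapse implies $\liminf\bar\gamma=0$.

**Theorem 4.1.** *Under (A1) and (A2), the margin collapses.*

The data, the depth and the other widths are arbitrary. The next result allows any width in the last hidden layer as well.

**Theorem 4.2.** *Under (A1), the limit $\beta=\lim_{t\to\infty}|c|/q_{\min}$ exists. If (A3) also holds and $\beta\notin\{0,\sqrt{1-1/C}\}$, then the margin collapses.*

The value $0$ means that the output bias is negligible. The other value is the length of $e_k-\mathbf 1/C$, a bias that only names a default class.

### 4.3 Main Theorem: Tight Rates

**Theorem 4.3.** *Under (A1)–(A3), there is $a>0$ such that*
$$\bar\gamma\le q_{\min}/\mathrm{Lip}(\Phi)=O\big((\log t)^{-a}\big),$$
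*where $\mathrm{Lip}(\Phi)$ is the Lipschitz constant in the input. If $L=2$, then*
$$\bar\gamma=\Theta\big((\log t)^{-\frac{C-2}{C-1}}\big).$$

The first bound shows that the effect does not come from normalizing by Frobenius norms. It also occurs for two-layer networks of every width on an open set of initializations, since units that are strictly inactive on all inputs never move.

**Corollary 4.4.** *Assume (A1)–(A3) and $L=2$. The classes can be numbered so that the following hold.*

1. *If $2\le y_n\le C-1$, the robustness of $x_n$ is $O\big((\log t)^{-\frac{C-y_n}{C-1}}\big)$.*
2. *Under any input distribution with a density, the probability of predicting a label outside $\{1,C-1,C\}$ tends to zero. For equally likely classes, the test accuracy is therefore at most $3/C+o(1)$.*

### 4.4 Other Main Results: Wide Networks

*He initialization* (He et al., 2015) draws the weights independently from $\mathcal N(0,2/\text{fan-in})$ and sets the biases to zero. Neither theorem below assumes (A1).

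Consider the mixture in which $y$ is uniform on $[C]$ and $x=Dy\,e_1+\zeta$ with $\zeta\sim\mathcal N(0,I_d)$. Take $N/C$ training examples from each class, with noise vectors $\zeta_n$.

**Theorem 4.5.** *Let $C\ge3$, $d\ge N$ and $\epsilon>0$. For almost every $(\zeta_n)$ and all sufficiently large $D$, the following holds for a two-layer network of any width $m$. With probability at least $1-e^{-\Omega(m)}$ over a He initialization $\theta^\circ$, and for all sufficiently small $\alpha>0$, every trajectory from $\alpha\theta^\circ$ has times $t_1<t_2$ such that:*

1. *the training accuracy is $100\%$ for all $t\ge t_1$;*
2. *the test accuracy exceeds $1-\epsilon$ at $t_1$ and is below $3/C+\epsilon$ at $t_2$;*
3. *$\bar\gamma(t_2)<\epsilon\,\bar\gamma(t_1)$.*

**Theorem 4.6.** *Fix $L\ge2$, $\epsilon>0$, and a dataset with nonzero, pairwise non-parallel inputs. There is $K$ such that the following holds with probability at least $1-\epsilon$ when all hidden layers have width $m\ge K$. Every trajectory from He initialization has $\mathcal L\to0$, and*
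$$\tilde\gamma(t_2)\ge\Big(1-\frac{K\log m}{m}\Big)\tilde\gamma(t_1)\qquad\text{whenever }t_1\le t_2\text{ and }\mathcal L(t_1)<\log2.$$
*Moreover, $\tilde\gamma$ and $\bar\gamma$ converge to the same positive limit.*

For large $m$, both theorems apply to the same architecture and the same data. Only the scale of the initialization differs.

## 5 The Key Lemma and the Proof for Theorem 4.1

In this section and in Appendices A and B, we assume (A1) and take $t\ge t_0$. The mean row of $\theta_L$ is conserved and affects no $q_{nk}$, so we subtract it. This changes $|V|^2$ and $|c|^2$ by constants, which is harmless because $|V|$ and $q_{\min}$ will be shown to diverge.

### 5.1 The Key Lemma

Define
$$r=|V|,\quad R=|\theta_L|,\quad s=\log R,\quad u=\frac FR,\quad \varphi=\frac{r^2}{R^2},\quad A=\langle V,g_V\rangle.$$
By (4), $\dot s=\nu/R^2>0$, so $s$ can serve as time. Let $U=Rg/\nu$ and $\hat\theta=(0,\dots,0,\theta_L/R)$. Since $\langle U,\hat\theta\rangle=1$,
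$$\Delta:=|U-\hat\theta|^2=|U|^2-1.$$

**Lemma 5.1.**

1. *$R\to\infty$, $r\to\infty$, $F\sim\log t$, and*
$$\frac{d\log u}{ds}=\frac{R^2|g|^2}{F\nu}-1\ge\Delta.\tag{5}$$
2. *$d\varphi/ds=2A/\nu-2\varphi$. Also $|A|/\nu\lesssim\sqrt{\varphi\Delta}$ and $\varphi\lesssim\Delta$.*
3. *The limit $\beta$ exists. If $\beta>0$, then $R/F\to\beta$, $\varphi\to0$ and $\int\Delta\,ds<\infty$. In that case, a set of times with finite $ds$-measure has finite $d\log F$-measure.*

*Proof.* Formula (5) follows from (2) and $F\le\nu$. Hence $F\ge u(t_0)R$.

By conservation, $|\theta_l|^2\le r^2+O(1)$ for $l<L$. If $R$ were bounded, then $\theta$ and $F$ would be bounded, and $dR/dt\ge u(t_0)/(1+e^F)$ would give a contradiction. So $R,F\to\infty$. Now (1) gives $r\to\infty$, and thus $|\theta_l|\lesssim r$ for $l<L$. Finally,
$$u(t_0)\le|g|\lesssim R^{L-1}\lesssim F^{L-1},$$
and integrating $dF/dt=|g|^2/(1+e^F)$ gives $F\sim\log t$.

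The formula for $d\varphi/ds$ follows from $r\dot r=A$. By (4),
$$|A|/\nu=|\langle\theta_{L-1}/R,U_{L-1}\rangle|\lesssim\sqrt{\varphi\Delta}.$$
On the other hand, $A/\nu=\langle V/R,U_V\rangle\ge\varphi-\sqrt{\varphi\Delta}$. Together these give $\varphi\lesssim\Delta$.

If $u\to\infty$, then $|c|/q_{\min}\le1/u\to0$. Otherwise $u$ has a finite limit, and (5) makes $\Delta$ integrable. Then $\varphi$ and $d\varphi/ds$ are integrable, so $\varphi\to0$ and $\beta=1/\lim u$. The last claim follows from $d\log F=ds+d\log u$. ∎

### 5.2 Geometry of a Bottleneck

Under (A2), $V$ is a vector $v\in\mathbb R^C$ and each $h_n\ge0$ is a scalar. The values of $h$ at which a given logit is strictly largest form an interval. So the classes occupy disjoint intervals, whose order cannot change after $t_0$. Number the classes in this order. Let $h_j^-$ and $h_j^+$ be the smallest and largest features in class $j$, and put
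$$a_j=v_{j+1}-v_j,\qquad f_j=c_j-c_{j+1}\qquad(1\le j<C).$$
These are linear coordinates for the centered vectors $v$ and $c$. Since $q_{\min}\ge F$,
$$f_j-a_jh_j^+\ge F,\qquad a_jh_{j+1}^--f_j\ge F,\qquad a_j(h_{j+1}^--h_j^+)\ge2F.\tag{6}$$
Thus $a_j>0$ and $f_j\ge F$. Moreover,
$$q_{nk}=\sum_{\min(y_n,k)\le j<\max(y_n,k)}\pm(a_jh_n-f_j),\tag{7}$$
where the sign is $+$ exactly when $y_n>j$, and every summand is at least $F$. Centered vectors satisfy
$$\langle c,c'\rangle=\frac1C\sum_{i<k}(c_i-c_k)(c_i'-c_k').\tag{8}$$
Hence $|c|\ge\beta_*F$, where $\beta_*^2=C(C^2-1)/12$ is the squared length of the centered vector with all $f_j=1$. In particular, $\beta>0$.

*Proof for Theorem 4.1.* We find a direction that shortens the output bias without lowering any margin that matters. Let $\xi$ be given by
$$\delta b_{L-1}=-1,\qquad \delta a_1=a_1/h_2^-,\qquad \delta f_j=-a_j\quad(j\ge2).$$
By (6), $\delta a_1\le a_1^2/(2F)\lesssim r^2/F$. Hence $|\xi|\lesssim r$.

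The induced change of $h_n$ is $-1$ if $h_n>0$. If $h_n=0$, it lies in $[-1,0]$ for every subgradient, and this case occurs only in class $1$. So for $j\ge2$ and $y_n\ge2$, the quantity $a_jh_n-f_j$ does not change. For $j=1$, it changes by $a_1(h_n/h_2^-+\delta h_n)$. This is nonnegative when $y_n\ge2$ and nonpositive when $y_n=1$.

By (7), $\delta q_{nk}\ge0$ unless $y_n=1$ and $k\ge3$. In that case $q_{nk}\ge2F$, so $p_{nk}\le2e^{-F}$, while $\delta q_{nk}\ge-O(r)$. Therefore
$$\langle U,\xi\rangle\ge-O(re^{-F}).$$

Next, $h_3^--h_2^+\lesssim\prod_{l<L}|W_l|\lesssim F/(\bar\gamma r)$, so (6) gives $a_2\gtrsim\bar\gamma r$. By (8),
$$\langle\hat\theta,\xi\rangle\le O\Big(\frac{r^3}{RF}\Big)-\frac{f_2a_2}{CR}\le O(r\varphi)-\Omega(\bar\gamma r).$$
Since $\langle U-\hat\theta,\xi\rangle\lesssim r\sqrt\Delta$, we conclude that
$$\bar\gamma\lesssim\sqrt\Delta+\varphi+e^{-F}.$$
The last two terms tend to zero and $\Delta$ is integrable. Lemma 5.1(3) now shows that the margin collapses. ∎

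## 6 Discussion and Future Directions

A small training loss is enough to protect the margin of a homogeneous network. With biases it is not, although large width together with He initialization restores the protection. Several questions remain.

- Theorems 4.1 and 4.2 allow an exceptional set of times. Can it be removed, as it is in Theorem 4.3?
- For $m>1$, Theorem 4.5 concerns finite times. We expect that the aligned units can later separate and restore the margin. How long does that take?
- All our results are for gradient flow. Do the same rates hold for gradient descent and SGD?

## A Collapse at Arbitrary Widths

Under (A3), the features of different examples can be rescaled independently.

**Lemma A.1.** *Assume (A3). For any $\lambda_1,\dots,\lambda_N$, there is a first-layer direction of norm $O(r\max_n|\lambda_n|)$ with*
$$\delta q_{nk}=\lambda_n\langle e_{y_n}-e_k,Vh_n\rangle.$$

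*Proof.* Choose a matrix $T$ of norm $O(\max|\lambda_n|)$ with $T\tilde x_n=\lambda_n\tilde x_n$, and take $\delta\theta_1=\theta_1T$. The function $q_{nk}$ depends on $\theta_1$ only through $\theta_1\tilde x_n$. So $\delta q_{nk}$ is $\lambda_n$ times the change produced by the direction $\theta_1$. The middle layers have no bias, so $h_n$ is $1$-homogeneous in $\theta_1$, and Euler's identity gives the claim. ∎

*Proof for Theorem 4.2.* Lemma 5.1 gives the limit $\beta$. Suppose that $\beta>0$ and that the margin does not collapse. Then there are $\epsilon>0$ and times tending to infinity along which $\bar\gamma\ge\epsilon$ and $\Delta\to0$. Along them, $|g|$ is bounded.

Let $H=\max_n\langle\mathbf 1,h_n\rangle$ and $\lambda_n=\langle\mathbf 1,h_n\rangle/H\in[0,1]$. By (1) and $\bar\gamma\ge\epsilon$, we have $rH\asymp F$. Combine the direction of Lemma A.1 with $\delta V=c\mathbf 1^\top/H$. The resulting direction has norm $O(r)$ and satisfies $\delta q_{nk}=\lambda_nq_{nk}$. Hence
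$$\sum p_{nk}\lambda_n\lesssim r/F\to0.$$

Pass to a subsequence with $p\to\bar p$ and $c/F\to\bar c$. Then $\sum\bar p_{nk}=1$ and $|\bar c|=\beta$.

Suppose $\bar p_{nk}>0$. Then $\lambda_n\to0$, so $|Vh_n|\le rH\lambda_n=o(F)$ and $\Phi(x_n)/F\to\bar c$. By (3), $\bar c_{y_n}-\bar c_j\ge1$ for all $j\ne y_n$, with equality at $j=k$. All such examples therefore have the same label $y$.

The $c$-component of $U-\hat\theta\to0$ gives
$$\bar c=\beta^2\sum_{k\ne y}P_k(e_y-e_k),\qquad P_k=\sum_n\bar p_{nk}.$$
If $P_k>0$, then $\bar c_k=-\beta^2P_k$ is largest among the coordinates other than $y$. So $P_k\le P_j$ for every $j\ne y$, and all $P_j$ are positive. It follows that $\bar c_y-\bar c_j=1$ for all $j\ne y$. Thus $\bar c=e_y-\mathbf 1/C$ and $\beta^2=1-1/C$. ∎

## B Tight Rates of Collapse

Assume (A1)–(A3), and let primes denote $d/ds$. Put $\rho_j=h_j^+/h_{j+1}^-$ and $G=u^{-2}-\beta_*^2$. By (6), $f_j\ge F(1+2\rho_j)$. So (8) gives
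$$G\gtrsim\varphi+\sum_j\rho_j.\tag{9}$$

**Lemma B.1.** *There is a constant $K_1$ such that $-G'\ge\Delta$ and $-G'\ge2G-K_1(\varphi+1/R)$.*

*Proof.* We have $-G'=2u^{-2}(\log u)'\ge2\beta_*^2(\log u)'$, so (5) gives the first bound. In particular, $G$ is bounded.

For the second bound, use Lemma A.1 with $\lambda_n=y_n/F$, together with $\delta a_j=-ja_j/F$ and $\delta f_j=1$. Then
$$\delta(a_jh_n-f_j)=(y_n-j)\,a_jh_n/F-1.$$
By (6), this is at least $1$ when $y_n>j$. It is at most $-1$ otherwise. So every $\delta q_{nk}\ge1$. The direction has squared norm $\beta_*^2+O(\varphi)$, and $P\ge1$. Hence $\beta_*^2|g|^2\ge1-O(\varphi)$. Substituting in (5),
$$\beta_*^2(\log u)'=(\beta_*^2+G)\,\frac F\nu\,\beta_*^2|g|^2-\beta_*^2\ge G-O(\varphi+1/R).\qquad∎$$

The exact exponent requires a sharper bound on the growth of $r$.

**Lemma B.2.** *Let $L=2$ and $\kappa=1/(C-1)$. For every $\eta>0$,*
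$$|A|/\nu\le\eta\Delta+O_\eta(R^{-\kappa}).$$

*Proof.* It suffices to prove this for small $\eta$, with $\eta\Delta$ replaced by a constant multiple of it.

Let $\pi_{nj}$ be the sum of those $p_{nk}$ for which $j$ occurs in (7). Put $M_{nj}=\pm\pi_{nj}a_jh_n$, with the sign from (7). Then $A=\sum_{n,j}M_{nj}$.

The sum of row $n$ is the pairing of $g$ with the direction that scales $h_n$ alone. For $L=2$, this direction can be chosen with norm $O(h_n)$. The sum of column $j$ is the pairing with $\delta a_j=a_j$. Since $|g_1|+|g_V|\lesssim\sqrt\Delta+\sqrt\varphi\lesssim\sqrt\Delta$,
$$\Big|\sum_jM_{nj}\Big|\lesssim h_n\sqrt\Delta,\qquad \Big|\sum_nM_{nj}\Big|\lesssim a_j\sqrt\Delta.\tag{10}$$

Fix $K\ge4$ such that all $f_j\le KF/2$. If $a_jh_n>KF$, then (6) forces $y_n>j$. Every $q_{nk}$ contributing to $\pi_{nj}$ is then at least $a_jh_n/2\ge2F$. By (3), $\pi_{nj}\lesssim e^{-a_jh_n/4}$, so
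$$M_{nj}=O(1)\qquad\text{whenever }a_jh_n>KF.\tag{11}$$

Take $\eta$ so small that $\eta r<\max_ja_j$, and define
$$B_i=\frac{KF}{\eta r}(KR^\kappa)^{i-1},\qquad 0\le i\le C-1.$$
If $B_{C-1}>\eta r$, then $\varphi=O_\eta(R^{-\kappa})$, and the claim follows from $|A|/\nu\lesssim\sqrt{\varphi\Delta}$.

Otherwise the largest of the $C-1$ numbers $a_j$ exceeds $B_{C-1}$. So one of the $C-1$ intervals $(B_{i-1},B_i]$ contains no $a_j$. For this $i$, let
$$I=\{n:h_n\le KF/B_i\},\qquad J=\{j:a_j\le B_{i-1}\}.$$
Inclusion–exclusion gives
$$A=\sum_{n\in I}\sum_jM_{nj}+\sum_{j\in J}\sum_nM_{nj}-\sum_{I\times J}M_{nj}+\sum_{I^c\times J^c}M_{nj}.$$
The first two terms are $O(\eta r\sqrt\Delta)$ by (10). On $I\times J$ we have $a_jh_n\le FR^{-\kappa}$. On $I^c\times J^c$, (11) applies. Thus
$$|A|/\nu\lesssim\eta\sqrt{\varphi\Delta}+R^{-\kappa}\lesssim\eta\Delta+R^{-\kappa}.\qquad∎$$

*Proof for Theorem 4.3.* Since $\varphi\lesssim\Delta$, Lemma B.1 gives $-G'\ge\Omega(G)-O(1/R)$. Hence $G=O(R^{-a})$ for some $a>0$, and (9) gives the same bound for each $\rho_j$. Comparing $\Phi_2-\Phi_1$ at points of classes $2$ and $3$,
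$$\mathrm{Lip}(\Phi)\gtrsim a_1(h_3^--h_2^+)\ge2F(1/\rho_2-1).$$
Together with $\mathrm{Lip}(\Phi)\le\prod_l|W_l|$ and $R\asymp\log t$, this proves the first claim.

Now let $L=2$. Averaging the two bounds of Lemma B.1 gives
$$G'\le-\tfrac32G-\tfrac14\Delta+K_1(\varphi+1/R).$$
Lemmas 5.1(2) and B.2 give
$$\varphi'\le-2\varphi+\frac{\Delta}{8K_1}+O(R^{-\kappa}).$$
So $Z=\varphi+G/(2K_1)$ satisfies $Z'\le-\frac32Z+O(e^{-\kappa s})$, and $Z=O(R^{-\kappa})$. It follows that $r^2\lesssim R^{2-\kappa}$ and $\rho_j\lesssim R^{-\kappa}$. Conversely,
$$2F\le a_1h_2^-\le a_1\rho_2\cdots\rho_{C-1}h_C^-\lesssim r^2R^{-(C-2)\kappa},$$
so $r^2\gtrsim R^{2-\kappa}$. Since $|\theta_1|\sim r$, we obtain $\bar\gamma\asymp F/r^2\asymp R^{\kappa-1}$. ∎

*Proof for Corollary 4.4.* Write the unit as $\sigma(\langle w,x\rangle+b)$. Then $|w|\gtrsim h_C^--h_{C-1}^+\gtrsim h_C^-$. Where the unit is zero, the logits equal $c$ and the prediction is class $1$. So for $2\le y_n<C$, the robustness of $x_n$ is at most
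$$h_n/|w|\lesssim\rho_{y_n}\cdots\rho_{C-1},$$
which proves the first claim.

By (6), a label in $\{2,\dots,C-2\}$ can be predicted only where $0<\langle w,x\rangle+b<h_{C-1}^-$. This is a slab of width $O(\rho_{C-1})$. For a distribution with a density, the mass of a slab tends to zero uniformly as its width does. ∎

## C Wide Networks with Small Initialization

We prove Theorem 4.5. Almost surely, the last $d-1$ coordinates of the $\zeta_n$ are affinely independent, so (A3) holds for every $D$. Fix such noise vectors. Constants in this section do not depend on $D$ or $\alpha$.

**Rescaling.** Let $z_n=\tilde x_n/D=y_ne_1+O(1/D)$. Let $\vartheta_j=(\omega_j,v_j)$ be $\sqrt D$ times the incoming parameters and outgoing weights of unit $j$. Use the time $Dt$, again written $t$. With $E_n=e_{y_n}-\mathrm{softmax}(\Phi(x_n))$, the flow is
$$v_j'=\sum_nE_n\sigma(\langle\omega_j,z_n\rangle),\qquad \omega_j'\in\sum_n\langle E_n,v_j\rangle\,\partial\sigma(\langle\omega_j,z_n\rangle)\,z_n,\qquad c'=\frac1D\sum_nE_n.\tag{12}$$
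This is exactly the Clarke inclusion, because the preactivations can be perturbed independently.

A zero unit stays zero. Suppose the other units are constant positive multiples $k_j\vartheta$ of one curve $\vartheta=(\omega,v)$, with $\sum k_j^2=1$. Then $(\vartheta,c)$ is a one-unit trajectory computing the same function. Proportionality persists as long as
$$\text{for every }n,\qquad\langle\omega,z_n\rangle>0\quad\text{or}\quad\langle E_n,v\rangle<0.\tag{13}$$
Indeed, the curves $\vartheta_j/k_j$ solve the same inclusion. Near a point satisfying (13), that inclusion is one-sided Lipschitz because $\partial\sigma$ is monotone, so Grönwall's inequality keeps them equal.

**Step 1: Leaving the origin.** Put
$$\Psi(\omega)=\sum_n(e_{y_n}-\mathbf 1/C)\,\sigma(\langle\omega,z_n\rangle),\qquad \lambda=\max_{|\omega|=1}|\Psi(\omega)|.$$
At $D=\infty$, $\Psi(\omega)$ is $\sigma(\langle\omega,e_1\rangle)$ times a fixed nonzero vector. So for large $D$ every maximizer is near $e_1$. There all inputs are active, and $\Psi$ agrees with a linear map $\Psi_0$. The maximizer is therefore unique, and it is a top singular vector of $\Psi_0$.

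The symmetric map $M(\omega,v)=(\Psi_0^\top v,\Psi_0\omega)$ has norm $\lambda$ and simple top eigenvalue $\lambda$. Let $\vartheta_*$ be the corresponding unit eigenvector on which all inputs are active. The quotient $Q(\omega,v)=2\langle v,\Psi(\omega)\rangle/(|\omega|^2+|v|^2)$ is at most $\lambda$, with equality only on the ray through $\vartheta_*$.

Let $S=\sum_j|\vartheta_j|^2$. From (12),
$$(\log|\vartheta_j|)'=Q(\vartheta_j)+O(S+|c|),\qquad |c|'\le O(S).\tag{14}$$
The second bound holds because the classes are balanced, so the loss of constant logits is convex and minimal at $c=0$. Let $\psi=\alpha\sqrt D\,e^{\lambda t}$. By (14) and continuity, $S+|c|=O(\psi^2)$ while $\psi\le r_0$. In this step, $r_0>0$ and the constants may depend on $\theta^\circ$.

Call a unit of $\theta^\circ$ *good* if its norm is at most $3$ and its first incoming weight exceeds the norm of its outgoing weights by at least $1$. Units are good independently, with probability bounded below uniformly in $m$. So a good unit $j$ exists with probability $1-e^{-\Omega(m)}$.

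At $D=\infty$, the first coordinate of $e^{t(M-\lambda)}\theta_j^\circ$ is at least $e^{-\lambda t}\cosh\lambda t\ge1/2$. By the spectral gap, $e^{t(M-\lambda)}$ converges uniformly in $t\ge0$ as $D\to\infty$. So this coordinate is at least $1/4$ for large $D$, independently of $m$. While the unit is active on all inputs, Duhamel's formula gives
$$\vartheta_j=\psi\,\big(e^{t(M-\lambda)}\theta_j^\circ+O(\psi^2)\big).$$
After decreasing $r_0$, the unit therefore stays active on all inputs, with $|\vartheta_j|\ge\psi/8$, while $\psi\le r_0$.

**Step 2: The limit has one unit.** Take any sequence of trajectories with $\alpha\to0$, and shift time so that $\psi(0)=r_0$. The energy identity bounds them on compact time intervals. So a subsequence converges locally uniformly on $\mathbb R$. The limit solves (12), since the inclusion is locally bounded with closed graph and convex values (Filippov, 1988, §7). The good unit is nonzero in the limit, and $S+|c|=O(e^{2\lambda t})$ as $t\to-\infty$.

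For each nonzero unit, (14) now gives $\int_{-\infty}^0(\lambda-Q(\vartheta_j))\,dt<\infty$. Its direction is Lipschitz in time, so $Q(\vartheta_j)\to\lambda$ as $t\to-\infty$. Using (14) again, $e^{-\lambda t}\vartheta_j\to k_j\vartheta_*$ for some $k_j>0$.

At sufficiently negative times, all these units are active on all inputs. They then solve one linear equation, whose matrix has norm $\lambda+O(e^{2\lambda t})$. The difference $\vartheta_i/k_i-\vartheta_j/k_j$ is $o(e^{\lambda t})$, so it vanishes by Grönwall's inequality. We merge the units into one unit $\vartheta=(\omega,v)$. By conservation, $v$ is centered and $|v|=|\omega|$.

Shift time again so that $e^{-\lambda t}\vartheta\to r_1\vartheta_*$ for a small constant $r_1$. Starting the estimates of Step 1 at $-\infty$ gives
$$\vartheta=r_1e^{\lambda t}\big(\vartheta_*+O(r_1^2)\big),\qquad c=O(r_1^2)\qquad(t\le0).$$
The constants no longer depend on $m$ or $\theta^\circ$. All inputs are active up to time $0$. Expanding the loss at zero logits,
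$$\mathcal L(0)=N\log C-\lambda r_1^2/2+O(r_1^4)\le N\log C-\eta$$
for a constant $\eta>0$.

**Step 3: Learning.** Return to the original time scale, keeping the rescaled parameters. Write $\omega=(\omega^1,\omega^\perp)$, where $\omega^1$ is the first coordinate. Fix $T$, and consider $t\in[0,T]$ for as long as $\omega^1\ge|\omega|/\sqrt D$. There $\langle\omega,z_n\rangle=\omega^1(y_n+O(D^{-1/2}))$ and $c=O_T(1)$.

The bound $\mathcal L\le N\log C$ gives $(v_k-v_{y_n})\langle\omega,z_n\rangle\le O_T(1)$ for all $n$ and $k$. Hence $|v|\omega^1=O_T(1)$. Constant logits have loss at least $N\log C$, so $|v|\omega^1\gtrsim\eta$.

Since $\omega^1\le|v|$, we get $\omega^1=O_T(1)$. Also $|d\omega^\perp/dt|\lesssim|v|=|\omega|$, so Grönwall's inequality gives $|\omega|=O_T(1)$. It follows that $\omega^1=\Omega_T(1)$. For large $D$, these bounds therefore hold on all of $[0,T]$.

Take the direction $\delta v_k=k/\omega^1$, $\delta c_k=-k^2/2$. For large $D$,
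$$\delta q_{nk}=(y_n-k)^2/2+o(1)\ge1/4.$$
In the original parameters its $v$-part is divided by $\sqrt D$, so for large $D$ its norm is bounded in terms of $C$ alone. Thus $|g|$ is bounded below independently of $T$. Since $F(0)\ge-N\log C$, a choice of $T$ depending only on $C$ and $N$ gives a time $t_1\le T$ with $F(t_1)\ge1$.

At time $t_1$, the logits of a test point with noise $\zeta$ differ from those of a training point in its class by $O((1+|\zeta|)/D)$. So the test accuracy exceeds $1-\epsilon$ for large $D$.

**Step 4: Forgetting.** Condition (13) holds up to $t_1$ because all inputs are active. After $t_1$, Section 5.2 shows that only class $1$ can be inactive and that $v_1$ is the strictly smallest coordinate of $v$. The latter gives $\langle E_n,v\rangle<0$ on class $1$. So (13) holds forever, and the limit is a one-unit trajectory satisfying (A1)–(A3).

Theorem 4.3 and Corollary 4.4 provide a time $t_2$ with the stated properties for this limit. Its ties between largest logits lie on finitely many hyperplanes, so the test accuracy is continuous in the parameters at $t_1$ and $t_2$. The strict inequalities, including $\mathcal L(t_1)<\log2$, therefore hold far enough along the subsequence. Every sequence with $\alpha\to0$ has such a subsequence, which proves the theorem. ∎

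## D Wide Networks with He Initialization

We prove Theorem 4.6. Put $\mu=\sqrt m$. Constants in this section depend only on the data, $L$ and $\epsilon$, and the estimates hold throughout the indicated time intervals.

**Initialization.** With probability at least $1-\epsilon$, for large $m$ and a constant $K_0\ge1$:

- $|W_1|\le K_0\mu$, $\|W_l\|_{\rm op}\le K_0$ for $l\ge2$, and $|W_l|\ge1$ for all $l$;
- $|\Phi(x_n)|\le K_0$ for all $n$;
- the matrix $H=[h_1,\dots,h_N]$ has $N$-th singular value at least $\mu/K_0$.

The first two items are standard Gaussian estimates. For the third, the law of large numbers, applied layer by layer, shows that each feature Gram matrix divided by $m$ converges in probability. Each limit is the Gram matrix of functions $\sigma(\langle\cdot,z_n\rangle)$ under a Gaussian measure, where the $z_n$ realize the preceding limit up to scale. If the $z_n$ are pairwise non-parallel, these functions have kinks on distinct hyperplanes and are linearly independent. By induction, every limit is positive definite.

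**A differential inequality.** Let $w_1=\theta_1$ and $w_l=W_l$ for $l\ge2$. Put $\mathcal E=\sum_{j\ge2}|b_j||\dot b_j|$. Multiplying $w_l$ and all $b_j$ with $j\ge\max(l,2)$ by a positive scalar multiplies $\Phi$ by that scalar. So when $F>0$,
$$\langle w_l,\dot w_l\rangle\ge\nu-\mathcal E\ge F-\mathcal E.$$
Suppose positive functions $n_l$ satisfy $|\dot n_l|\le|\dot w_l|$ and $Y_l:=n_l\dot n_l\ge F-\mathcal E$. By (2) and $(Y_l-F)^2\ge0$,
$$\frac d{d\tau}\log\frac F{\prod_ln_l}\ge\sum_l\frac{Y_l(Y_l-F)}{Fn_l^2}\ge\sum_l\frac{Y_l-F}{n_l^2}\ge-\mathcal E\sum_l\frac1{n_l^2}.\tag{15}$$

The choice $n_l=|w_l|$ gives $\tilde\gamma$. To control $\mathcal E$, we also use the path lengths
$$\Lambda_1=K_0\mu+\int_0^\tau|\dot w_1|,\qquad \Lambda_l=K_0\sqrt N+\int_0^\tau|\dot w_l|\quad(l\ge2).$$
For $l\ge2$, the rows of $\dot W_l$ lie in the span of $N$ feature vectors. Hence $\dot W_l$ has rank at most $N$, and $\langle W_l(0),\dot W_l\rangle\le K_0\sqrt N|\dot W_l|$. Also $|w_1|\le\Lambda_1$. It follows that $\Lambda_l\dot\Lambda_l\ge\langle w_l,\dot w_l\rangle$ for every $l$, so (15) applies to $\Gamma=F/\prod_l\Lambda_l$. Finally, $\|W_l\|_{\rm op}\le\Lambda_l$ and $P\le N$ give
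$$|\dot b_j|\lesssim\prod_{l>j}\Lambda_l.\tag{16}$$

**First phase.** Follow the trajectory until its total length is a small constant $\eta$. The features move by $O(\eta\mu)$, so the $N$-th singular value of $H$ stays above $\mu/(2K_0)$. There is then a direction of norm $O(1/\mu)$ with $\delta Vh_n=e_{y_n}$ for all $n$. It has $\delta q_{nk}=1$, so $|g|\gtrsim\mu$.

The phase therefore lasts $O(1/\mu)$ in $\tau$, and it ends at a finite $t$ because $\theta$ is bounded. The derivative of $F$ with respect to length is $|g|$. So at the end of the phase, $F\gtrsim\mu$ and $\Gamma\ge2\Gamma_0$ for a constant $\Gamma_0>0$. In particular, (A1) holds, and $\mathcal L\to0$ by Lemma 5.1.

By (16), $B:=\sum_{j\ge2}|b_j|$ and $\mathcal E$ are $O(1/\mu)$ during this phase. Since $|w_l|\ge1/2$, the phase contributes $O(\mu^{-2})$ to the integral of the error in (15).

**Second phase.** Let $T=1+\int F\,d\tau$, with the integral starting at the end of the first phase. Consider the maximal interval on which
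$$\Gamma\ge\Gamma_0,\qquad B\le\eta'\Lambda_1\Lambda_2,\tag{17}$$
where $\eta'$ is a small constant. On this interval, (16) gives
$$|\dot b_j|\lesssim\frac F{\Lambda_1\Lambda_2}\quad(j\ge2),\qquad \mathcal E\lesssim\frac{BF}{\Lambda_1\Lambda_2}.$$
Choose $\eta'$ so that $\mathcal E\le F/2$. Then $d(n_l^2)/dT\ge1$ for both choices of $n_l$. Hence $n_l^2\gtrsim T$, and $\Lambda_1^2\gtrsim\mu^2+T$.

It follows that $dB/dT\lesssim1/(\mu\sqrt T)$, so $B\lesssim\sqrt T/\mu$. Therefore
$$\frac B{\Lambda_1\Lambda_2}\lesssim\frac1{\mu\sqrt{\mu^2+T}},\qquad \int\mathcal E\sum_l\frac{d\tau}{n_l^2}\lesssim\int_1^\infty\frac{dT}{\mu T\sqrt{\mu^2+T}}\lesssim\frac{\log m}m.$$
For large $m$, these bounds and (15) keep both inequalities in (17) strict. So the interval never ends.

Integrating (15) with $n_l=|w_l|$ proves the stated inequality. It also shows that $\log\tilde\gamma$ plus a convergent integral is non-decreasing. By (1), $\tilde\gamma$ is bounded, so it has a positive limit. By (3), $\bar\gamma/\tilde\gamma\to1$. ∎
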